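# Optimal Confidential Mechanisms for Expert Advice Pay Only for Failure in the Linear Signal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukyanov, Vlasova and Ziskelevich show that, among three-payment contracts, paying only after failure is the cheapest way to move a career-concerned adviser to a bolder cutoff. We extend the result to all menus of nonnegative payments and random launch decisions, for a risk-neutral adviser whose choice is hidden from the market. With signals linear in unknown ability and any atomless confidence distribution on an interval, every mechanism that pays after success or inaction is strictly suboptimal. In their canonical model, an optimum combines failure protection with a possibly zero rate of random overrides of cautious advice. Under their success-dominance condition, an arbitrarily small extra payment makes this optimum the only equilibrium outcome, with no restriction on off-path beliefs. With symmetric project payoffs, the best equilibrium of the canonical optimum retains over 68% of first-best surplus, while the share retained by their contract vanishes as career concerns grow.

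## 1 Introduction

A geologist reports on a drilling prospect, or a scientist on whether a compound should enter trials. Outsiders later learn whether the project went ahead and how it ended, and they judge the specialist accordingly. Her employer has many ways to counter the resulting caution. It can ask how confident she is, let her choose among pay plans, or sometimes act against her advice.

Lukyanov, Vlasova and Ziskelevich (2025, henceforth LVZ) study an employer who always follows a binary recommendation and sets three payments, one each for safe advice, success and failure. Their main theorem says that a confidence cutoff needing encouragement is supported most cheaply by paying only after failure. In their canonical model, under a success-dominance condition, that cutoff is the only nonpooling equilibrium. They exclude pooling by a belief refinement or a further parameter restriction.

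Does failure pay remain best when the employer can design the whole decision procedure? Two things make this more than a standard screening problem. Outcome-contingent pay can support launch rules that are not monotone in confidence. Moreover, changing the launch rule changes what outcomes reveal about ability, and so changes the adviser's preferences.

We keep LVZ's risk neutrality, limited liability and linear career payoff. Until the last result, the market sees only whether the project was shelved, succeeded or failed.

1. **Failure pay is best among all mechanisms.** Signals are linear in unknown ability, and confidence has any atomless distribution on an interval. Fix success and failure probabilities that need encouragement, in a sense that reduces to LVZ's for cutoffs. A mechanism that delivers them and pays after anything but failure is strictly more expensive than one that pays only after failure (Theorem 1).
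2. **The least-cost mechanism is explicit.** In the canonical model it has two options. Risky advice is followed and protected against failure. Safe advice is unpaid and is overridden with a fixed probability (Theorem 2).
3. **The refinement can be removed.** In the canonical model with success dominance, every LVZ target, and our optimum, can be made the only equilibrium outcome at arbitrarily small extra cost (Theorem 3).
4. **The gain can be zero or unbounded.** In the canonical model, LVZ's contract is optimal among all mechanisms if success dominance holds and a failure costs at least what a success earns. With symmetric payoffs and strong career concerns, the override beats it by an unbounded factor, comparing best equilibria (Theorem 4).
5. **Publishing advice is cheaper still.** This holds for canonical cutoffs that need encouragement and are at least the prior. If the cutoff is also at most first best, full publication with failure-only pay is cheapest among all disclosure and pay policies (Theorem 5).

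### Related literature

Three lines of work are relevant. The first concerns career motives in investment. Holmström and Ricart i Costa (1986) derive wage protection and centralized investment rules when a manager can withhold but not misrepresent information. Caruana and Celentani (2002) find that pay after poor results can offset reputational distortions. Our signals are the multiplicative linear experiment of Ottaviani and Sørensen (2006). The override builds on the ideas that hiding actions (Prat, 2005) or adding noise to messages (Blume, Board and Kawamura, 2007) can improve incentives.

The second concerns screening with contingent payments. Failure-only support appears in Meunier and Ponssard (2021), and Lach, Neeman and Schankerman (2021) study related loan menus. The principle that rents fall when the informed party keeps less of the upside is familiar from DeMarzo, Kremer and Skrzypacz (2005). Cowgill (2026) screens both beliefs and stakes when the state is always contractible. The agent's stake in these papers does not depend on market inference. Our Proposition 1 is a routine application of their logic and of Myerson (1981). The new step is to change the launch rule while preserving reputations.

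The third concerns implementation and disclosure. Gan and Li (2026) induce effort in every equilibrium under career concerns, using dispersed bonuses whose extra cost does not vanish. Our use of small lotteries and payments is in the spirit of Abreu and Matsushima (1992), although our launch rule is implemented exactly. Theorem 5 uses the fact that expected reputations are a garbling of full-information reputations (Saeedi and Shourideh, 2020; Doval and Smolin, 2024).

Sections 2 and 3 set out the model and its reputational stakes. Section 4 treats cost and implementation, Section 5 the organization's optimum, and Section 6 disclosure. Section 7 gives numbers and Section 8 concludes. All proofs are in the Appendix.

## 2 Model

### 2.1 Information

A project is good ($\omega=1$) or bad. The adviser privately observes her confidence $p$, the probability that it is good. The distribution $F$ of $p$ is atomless, with support $[\underline c,\bar c]\subseteq[0,1]$ and mean $p_0$. We ignore the null type $p=1$.

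Ability $a\ge0$ is unknown to everyone and independent of $p$. It has mean $b$ and positive variance, and
$$\mathbb P(\omega=1\mid p,a)=p_0+\frac ab\,(p-p_0).\tag{1}$$
The career payoff is affine and increasing in the market's posterior mean of $a$. Let $k$ be its slope multiplied by $\operatorname{Var}(a)/b$.

LVZ's *canonical model* is the following special case. Ability is $h$ with probability $\rho$ and $l$ otherwise, where $0\le l<h<1$. Confidence is $p(x)=(1-b)/2+bx$, with the raw signal $x$ uniform on $[0,1]$. The career payoff is $\gamma$ times the posterior probability of $h$. Here we write $\kappa=kb=\gamma\rho(1-\rho)(h-l)$.

### 2.2 Mechanisms and payoffs

A launched project gives the organization $G>0$ if good and $-L<0$ if bad. The adviser's material payoffs are $g>0$ and $-\ell<0$. Shelving yields zero. Both parties are risk neutral. With $s=g+\ell$, we assume
$$c^{FB}=\frac{L}{G+L}=\frac{\ell}{s}\in(\underline c,\bar c).$$

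An *option* is a launch probability $q$ together with payments $t_S,t_+,t_-\ge0$ after shelving, success and failure. A *mechanism* is any menu of options. Any procedure in which the informed adviser sends confidential messages reduces to such a menu. As in LVZ, participation is slack and the organization maximizes project surplus minus expected pay.

An option matters only through $q$ and the expected payment in each state,
$$y_1=qt_++(1-q)t_S,\qquad y_0=qt_-+(1-q)t_S.$$
All $y_1,y_0\ge0$ are feasible, except that $q=0$ requires $y_1=y_0$. The option is *failure-only* if $y_1=0$.

### 2.3 Timing and equilibrium

The organization publicly commits to a menu. The adviser learns $p$ and privately picks an option. The market then observes shelving, success or failure.

In an equilibrium every type chooses optimally, possibly mixing, and beliefs follow Bayes' rule at histories of positive probability. Other beliefs are unrestricted. Averaging over any mixing gives a measurable *schedule* $(q(p),y_1(p),y_0(p))$. Statements about uniqueness and about failure-only schedules ignore null sets of types.

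## 3 Career concerns and targets

Let $A$ be the adviser's material and career gain from success relative to shelving, and let $B$ be her corresponding loss from failure. Her gain from an unpaid launch is $w(p)=pA-(1-p)B$. Write $Q=\mathbb E[q]$ for the launch rate and $m=\mathbb E[qp]/Q$ for the success rate of launched projects.

**Lemma 1.** *If $0<Q<1$, shelving leaves reputation at the prior, and*
$$A=g+k\frac{m-p_0}{m},\qquad B=\ell+k\frac{m-p_0}{1-m}.$$
*Hence*
$$w(p)=s(p-c^{FB})+\beta(m)(p-m),\qquad \beta(m)=\frac{k(m-p_0)}{m(1-m)}.\tag{2}$$

A *target* is a pair $(Q,m)$, produced by some launch rule, with $0<Q<1$ and $m>p_0$. It determines the stakes $A,B>0$ and the project surplus $(G+L)Q(m-c^{FB})$. It also determines
$$n=\frac{p_0-Qm}{1-Q},\qquad \pi=\frac{B}{A+B},\qquad \sigma(p)=B-A\,o(p),$$
where $o(p)=p/(1-p)$. Here $n$ is the mean confidence of shelved projects. The unpaid adviser breaks even at $\pi$, which by (2) is a weighted average of $c^{FB}$ and $m$ with positive weights. The failure payment $\sigma(p)$ makes type $p$ indifferent to launching.

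**Definition.** A target *needs encouragement* if $n<\mathbb E[p\mid p<\pi]$.

In words, the shelved projects are worse on average than those the unpaid adviser would shelve. For a cutoff $c$ the condition is $c<\pi$, which is LVZ's condition $D(c)=-w(c)>0$.

## 4 Least-cost mechanisms and implementation

We begin with a fixed monotone launch rule. For nondecreasing $r$ and $0\le\alpha\le r(\underline c)$, define
$$y_0(p)=(r(p)-\alpha)\,\sigma(p)+A\int_{\underline c}^{p}(r-\alpha)\,do.\tag{3}$$

**Proposition 1.** *Take any information structure, including privately known ability, and any career payoff. Let $r(p)$ be a nondecreasing launch rule with $0<Q<1$ that generates stakes $A,B>0$. Put $\alpha=r(\underline c)$. If (3) is nonnegative, then $(r,0,y_0)$ is the unique least-cost schedule supporting $r$.*

For a cutoff $c<\pi$, formula (3) gives LVZ's payment $\sigma(c)$. Other targets can be reached by infinitely many launch rules, including nonmonotone ones that failure pay cannot support. The main theorem covers all of them.

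**Theorem 1.** *In the model of Section 2, suppose an equilibrium of some mechanism attains a target that needs encouragement. Then a failure-only mechanism has an equilibrium attaining the same target at no greater cost. The saving is strict unless the original schedule is already failure-only.*

The proof converts success pay into launch probability, which gives the adviser the same upside while producing more launches. It offsets these by launching less at low confidence. It then mixes in unpaid rules to restore the original success rate, and with it the original reputations. The hypothesis cannot be dropped, since a cutoff above $\pi$ requires payment for shelving.

The *two-option contract* $(\alpha,c)$ works as follows. After safe advice, the project is launched with probability $\alpha$ and nothing is paid. After risky advice, it is launched for sure and the adviser receives $(1-\alpha)\sigma(c)$ if it fails. We compute $\sigma$ under the beliefs generated by
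$$q(p)=\alpha+(1-\alpha)\mathbf 1\{p\ge c\},\tag{4}$$
and require $\sigma(c)\ge0$. The gain from risky advice is $(1-\alpha)(1-p)[\sigma(c)-\sigma(p)]$, so (4) is an equilibrium. LVZ's least-cost contracts have $\alpha=0$. Let $P_-(c)=\mathbb E[(1-p)\mathbf 1\{p\ge c\}]$.

**Theorem 2.** *In the canonical model, fix a target that needs encouragement. Among all mechanisms, the unique least-cost schedule is that of the two-option contract with*
$$c=2n-\underline c,\qquad 1-\alpha=\frac{1-Q}{F(c)}.$$
*Its cost is $(1-\alpha)P_-(c)\sigma(c)$.*

To exclude other equilibria we use LVZ's uniform success dominance condition,
$$g>\frac{\kappa}{1-b}.\tag{USD}$$

**Theorem 3.** *In the canonical model with (USD), take a two-option contract with $\alpha<1$ and $\underline c<c<m$. For every sufficiently small $\delta>0$, there is a four-option mechanism whose only equilibrium launch rule is (4). Its cost exceeds that of the contract by $\delta$. Off-path beliefs are unrestricted.*

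Every interior cutoff satisfies $c<m$ when $\alpha=0$, so all LVZ targets are covered. The two extra options are small bets on the outcome. Confident types would use one to leave an all-safe pool, and doubtful types would use the other to leave an all-risky pool. Neither is chosen in equilibrium.

## 5 The organization's optimum

The organization now chooses the target too. We evaluate a mechanism at its best equilibrium. In the canonical model with (USD), Theorem 3 makes this selection immaterial up to $\delta$.

**Theorem 4.**

1. *In the model of Section 2, every equilibrium schedule that is not failure-only is strictly worse for the organization than an equilibrium of some failure-only mechanism.*
2. *In the canonical model, a two-option contract with $\alpha<1$ and $\underline c<c<m$ is optimal among all mechanisms.*
3. *If also (USD) holds and $L\ge G$, this contract has $\alpha=0$. LVZ's optimal contract is then optimal among all mechanisms.*
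4. *In the canonical model with $L=G$, the optimal payoff is at least $12-8\sqrt2\approx0.686$ times first-best surplus. As $\gamma\to\infty$, the share converges to this number, while the best share with $\alpha=0$ converges to zero.*

Equation (2) explains the override. The marginal adviser expects to lose reputation because her project is weaker than the average launched project. Occasionally launching a rejected project lowers that average. The wedge can be closed this way at a cost in surplus that stays bounded as $\gamma$ grows, whereas the cost of closing it with money does not.

## 6 Disclosure of advice

Now let an option also specify a public message, which may be random and may depend on the outcome. Launches and outcomes remain public.

**Theorem 5.** *In the canonical model, fix an interior cutoff $c\ge1/2$ that needs encouragement. Some mechanism with public messages and failure-only pay supports it at a cost strictly below LVZ's minimum $P_-(c)\sigma(c)$.*

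*If also $c\le c^{FB}$, the following mechanism is cheapest among all mechanisms with public messages. It publishes the reported confidence $p$ of each launched project and pays, after failure only,*
$$t_-(p)=\frac{s(c^{FB}-c)}{1-c}+\int_c^p\frac{\beta(v)}{1-v}\,dv.\tag{5}$$

Under publication, the marginal adviser is judged against her own forecast and needs no career compensation. More confident advisers must be paid not to understate their confidence, but they fail less often.

## 7 Numerical illustration

LVZ's benchmark has $h=.8$, $l=.2$, $\rho=.5$, $\gamma=1$, $g=\ell=.4$ and $G=L=10$. By Theorem 4(3), their contract, with $c\approx.5077$ and $D(c)\approx.0139$, is optimal among all confidential mechanisms.

Here the $\delta$ in Theorem 3 cannot be zero. A mechanism supporting $c$ at exactly the least cost contains unpaid shelving and leaves type $c$ no rent. An option with launch probability $q$ therefore pays type $c$ at most $qD(c)$, and pays any type at most $qD(c)/\min\{c,1-c\}<.03q$. If the market attributes every launch to low ability, the option is worth at most $q(.2-.5+.03)\le0$. Shelving everything is thus also an equilibrium.

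At the first-best cutoff, publication reduces expected pay from $.00750$ to about $.00573$.

Finally, raise $\gamma$ to 100, so that (USD) fails. First-best surplus is $1.25$, and the best contract with $\alpha=0$ nets about $.63$. An unpaid two-option contract with $\alpha\approx.17$ nets about $.88$.

## 8 Conclusion

With linear signals, failure-only pay remains optimal when the organization can use any confidential menu and can randomize its decision. In the canonical model, the only further instrument needed for the best equilibrium is a random override.

Three questions remain open. With privately known ability, reputations depend on more than the success rate, and we have proved only Proposition 1. We do not establish unique implementation without (USD). We also do not determine the best disclosure policy for cutoffs outside $[1/2,c^{FB}]$.

## Appendix

### A. Reputations and incentives

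**Proof of Lemma 1.** Shelving depends only on $p$ and independent randomization, so it is independent of $a$. By (1),
$$\mathbb E[a\mid\text{success}]=\frac{bp_0+(\mathbb E[a^2]/b)(m-p_0)}{m}=b+\frac{\operatorname{Var}(a)}{b}\,\frac{m-p_0}{m}.$$
The posterior means after success and failure average to $b$, with weights $m$ and $1-m$. This gives $B$, and (2) follows by substitution. ∎

Fix the stakes, and put $u_1=Aq+y_1$ and $u_0=y_0-Bq$. Divided by $1-p$, type $p$'s payoff from an option is $u_0+o(p)u_1$. Let $V(p)$ be this quantity at her assigned option. Because it is linear in the odds, the standard characterization applies (Myerson, 1981). A schedule is incentive compatible (IC) if and only if $u_1$ is nondecreasing and
$$V(p)=V(\underline c)+\int_{\underline c}^pu_1\,do.\tag{6}$$
Expected pay is
$$\mathbb E[(1-p)V-qw].\tag{7}$$
The schedule $(r,0,y_0)$ from (3) has $u_1=Ar$ and value
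$$V_{r,\alpha}(p)=y_0(p)-r(p)\sigma(p)=-\alpha\sigma(\underline c)+A\int_{\underline c}^pr\,do.\tag{8}$$
It is therefore IC. Its payment is nonnegative for $p\le\pi$ and zero wherever $r=0$.

**Proof of Proposition 1.** Advisers with equal confidence rank options identically, so we may average over any other private information. Every schedule supporting $r$ has $u_1\ge Ar$ and $V(\underline c)\ge-\alpha\sigma(\underline c)$. Thus $V\ge V_{r,\alpha}$, and (7) gives optimality. Equal cost forces $V=V_{r,\alpha}$ by continuity. Then $u_1=Ar$ off a countable set, which determines both payments. ∎

### B. Proof of Theorem 1

Hold the target's stakes fixed, and note that $n<\pi$. Say that $q'$ *improves on* $q$ if
$$\mathbb E[(q'-q)(p-v)]\ge0\quad\text{for }v=n\text{ and }v=\pi.$$
This relation is transitive and implies $\mathbb E[q'w]\ge\mathbb E[qw]$. Call $(1,0,0)$ the *free option*. Its normalized value is $-\sigma(p)$. Superscripts below index successive schedules.

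**Step 1: add the free option.** Move to it every type who strictly prefers it. Such a type has $w(p)>q(p)w(p)$, so $p>\pi$ and $q(p)<1$. The new schedule is IC, costs no more, and has $V^1\ge-\sigma$. Its rule $q^1$ improves on $q$.

**Step 2: remove all pay in the good state.** Let $\alpha=\inf q^1$. The lowest type can imitate any other, so $V^1(\underline c)\ge-\alpha\sigma(\underline c)$. The function $\hat q=\min\{1,u_1^1/A\}$ is nondecreasing and at least $q^1$.

For $t\in[\underline c,\bar c]$, let $r_t=\alpha$ for $p<t$ and $r_t=\hat q$ for $p\ge t$. Write $V_t=V_{r_t,\alpha}$. Since $Ar_t\le u_1^1$, equations (6) and (8) give $V_t\le V^1$.

Assign type $p$ the free option if $V_t(p)+\sigma(p)\le0$, and otherwise the option that (3) specifies for $r_t$. Denote the resulting launch rule by $q_t$. This schedule is failure-only and IC, with value $\max\{V_t,-\sigma\}\le V^1$. Its payments are nonnegative. For $p\le\pi$ this follows from (3). A type $p>\pi$ not assigned the free option receives $V_t+r_t\sigma\ge V_t+\sigma>0$.

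The function
$$V_t(p)+\sigma(p)=(1-\alpha)\sigma(\underline c)-A\int_{\underline c}^p(1-r_t)\,do\tag{9}$$
is nonincreasing, so the free option goes to an upper interval of types. Hence there is a point $\xi_t$ with $q_t=\alpha\le q^1$ below it and $q_t\ge q^1$ above it.

The mean $\mathbb E[q_t]$ is continuous in $t$. Indeed, for $p\ne t_0$, the map $t\mapsto q_t(p)$ is continuous at $t_0$ unless (9) vanishes at $(t_0,p)$ and $r_{t_0}(p)<1$. At most one $p$ has both properties, because (9) is strictly decreasing to the left of such a point. Dominated convergence applies.

We have $\mathbb E[q_{\underline c}]\ge\mathbb E[q^1]$. There are two cases.

- If $\mathbb E[q_{\bar c}]\le\mathbb E[q^1]$, choose $t$ with $\mathbb E[q_t]=\mathbb E[q^1]$. For every $v$,
$$\mathbb E[(q_t-q^1)(p-v)]=\mathbb E[(q_t-q^1)(p-\xi_t)]\ge0.$$
- Otherwise choose $t=\bar c$. Then $\alpha<1$ and (9) equals $(1-\alpha)\sigma(p)$, so $\xi_t=\pi$. For $v\le\pi$,
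$$\mathbb E[(q_t-q^1)(p-v)]=\mathbb E[(q_t-q^1)(p-\pi)]+(\pi-v)\mathbb E[q_t-q^1]\ge0.$$

In both cases $q^2=q_t$ improves on $q^1$. By (7), its schedule costs no more.

**Step 3: restore the target.** Work with the shelving probabilities $\chi=1-q$, $\chi^2=1-q^2$ and $\chi^0=\mathbf 1\{p<\pi\}$. The last is IC with no pay. Improvement and the need for encouragement give
$$\mathbb E[\chi^2(p-n)]\le0<\mathbb E[\chi^0(p-n)].$$
Choose $\lambda\in(0,1]$ so that $\chi^3=\lambda\chi^2+(1-\lambda)\chi^0$ satisfies $\mathbb E[\chi^3(p-n)]=0$.

Improvement also gives $\mathbb E[\chi^2(\pi-p)]\ge\mathbb E[\chi(\pi-p)]$, and $\chi^0$ maximizes this expectation among all rules. Therefore
$$(\pi-n)\mathbb E[\chi^3]=\mathbb E[\chi^3(\pi-p)]\ge(\pi-n)(1-Q).$$
Thus $\nu=(1-Q)/\mathbb E[\chi^3]$ lies in $(0,1]$. The rule $\nu\chi^3$ shelves mass $1-Q$ with mean $n$, so it attains the target.

This rule averages three IC failure-only schedules: that of Step 2, the unpaid cutoff $\pi$, and the unpaid rule that always launches. The average is IC and failure-only, and costs $\lambda\nu$ times as much as Step 2. By Lemma 1 it generates the stakes we held fixed. It is therefore an equilibrium of the menu consisting of its own options.

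**Step 4: strictness.** Suppose $y_1>0$ with positive probability and nothing is saved. The cost is positive, so $\lambda=\nu=1$ and Steps 1 and 2 save nothing. In particular, $q^2$ attains the target.

The nonnegative numbers $\mathbb E[(q^2-q^1)(p-\pi)]$ and $\mathbb E[(q^1-q)(p-\pi)]$ then sum to zero. So Step 1 moved only a null set, and $q^1$ also attains the target. It follows that $\mathbb E[(q^2-q^1)(p-\xi_t)]=0$, whence $q^2=q^1$ almost everywhere.

Equal costs, (7) and continuity now give $V^2=V^1$. Their slopes agree off a countable set, so $Aq^2=Aq+y_1$ almost everywhere. Hence $y_1=0$ almost everywhere, a contradiction. ∎

### C. Proof of Theorem 2

Let $z=F(c)$. The need for encouragement gives $c<\pi$. Shelved projects have mean at least that of the lowest $1-Q$ of the distribution, so $z\ge1-Q$ and $\alpha\ge0$. The stated contract is thus well defined, and it attains the target.

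By Theorem 1 it suffices to compare it with failure-only schedules. For these, $q=u_1/A$ is nondecreasing. View $q$ as a function of the raw signal. Let $\Lambda$ be the measure $dq$ on $(0,1)$, with an added atom $1-q(1-)$ at $1$. Then
$$\int x\,d\Lambda=1-Q,\qquad\int x^2\,d\Lambda=2\int_0^1x(1-q)\,dx=(1-Q)z.$$

The lowest type can imitate her neighbors, so $V\ge V_{q,q(0+)}$. The failure payment is therefore at least (3), with $q(0+)$ in place of $\alpha$. By integration by parts, this equals $\int_{(0,x]}\sigma\,d\Lambda$ at almost every $x$. Put $C(x)=P_-(p(x))\sigma(p(x))$, so that $C(1)=0$. By Fubini's theorem, expected pay is at least $\int C\,d\Lambda$.

We claim that $C(x)/x$ is strictly convex on $(0,1]$. With $t=1-p(x)$ and $t_\pi=1-\pi\in(0,\bar c)$,
$$P_-=\frac{t^2-\underline c^2}{2b},\qquad\sigma=(A+B)\frac{t-t_\pi}{t},\qquad x=\frac{\bar c-t}{b}.$$
Partial fractions give
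$$\frac{2}{A+B}\,\frac{C(x)}x=(\text{affine in }t)+\frac{\underline c^2t_\pi}{\bar c\,t}+\frac{(\bar c^2-\underline c^2)(\bar c-t_\pi)}{\bar c\,(\bar c-t)}.$$
Both numerators are positive, which proves the claim.

The probability measure $x\,d\Lambda/(1-Q)$ has mean $z$. Jensen's inequality yields
$$\int C\,d\Lambda\ge(1-Q)\frac{C(z)}z=(1-\alpha)P_-(c)\sigma(c).$$
Equality requires $\Lambda$ to be concentrated at $z$, which gives (4). Proposition 1 then determines the payments. ∎

### D. Implementation

In the canonical model write $m=(1+b\eta)/2$. Then
$$A=g+\frac{\kappa\eta}{1+b\eta},\qquad\beta=\frac{2\kappa\eta}{1-b^2\eta^2}.$$
Rule (4) with raw cutoff $z\in[0,1)$ generates
$$\eta=H(z)=\frac{(1-\alpha)z(1-z)}{1-(1-\alpha)z}\le z,\qquad Q=\frac{1-z}{1-z+\eta}.\tag{10}$$

Fix $\tau\ge0$ and let $N(p)=s(p-c^{FB})+(1-p)\tau$. With failure payment $(1-\alpha)\tau$, the gain from risky advice is $1-\alpha$ times $N(p)+\beta(m)(p-m)$. When this affine function is strictly increasing, let $\theta=p(\zeta(\eta))$ be its zero, allowing $\zeta\notin[0,1]$. Put $d=\eta-(2\zeta-1)=2(m-\theta)/b$.

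**Lemma 2.** *Under (USD), if $\eta\in[0,1]$ and $\zeta(\eta)\ge\eta$, then $\zeta'(\eta)<1/[2(1+\eta)]$.*

**Proof.** The affine function equals $A>0$ at $p=1$, so its slope is $A/(1-\theta)$. Implicit differentiation gives
$$\zeta'=\frac{\kappa(1-\theta)\,[\eta(1-b^2\eta^2)+d(1+b^2\eta^2)]}{A(1-b^2\eta^2)^2}.\tag{11}$$
From $\zeta\ge\eta$ we get $d\le1-\eta$ and $0<2(1-\theta)\le1+b-2b\eta$. The bracket is then at most $1+b^2\eta^2(1-2\eta)\le1+b\eta$. By (USD), $A>\kappa(1+\eta)/[(1-b)(1+b\eta)]$. Hence
$$\zeta'<\frac{(1-b)(1+b-2b\eta)}{2(1+\eta)(1-b\eta)^2}\le\frac1{2(1+\eta)},$$
where the last step is the inequality of arithmetic and geometric means. ∎

**Lemma 3.** *Under the hypotheses of Theorem 3, let $\tau=\sigma(c)$, and let $z^*$ and $\eta^*$ correspond to (4). Then $\zeta$ is defined and less than $1$ on $[0,1]$. The only solution there of $\eta=H(\max\{\zeta(\eta),0\})$ is $\eta^*$.*

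**Proof.** At the target, $\eta>0$ and $0<d\le1-\eta$. Thus
$$0<N(c)=\frac{\kappa b\eta d}{1-b^2\eta^2}\le\kappa<g=N(1).$$
So $N$ is increasing, and positive on $[c,1]$. For $\eta\in[0,1]$ we have $\beta\ge0$ and $m\le\bar c$. The gain is therefore increasing in $p$ and positive at $\bar c$, which proves the first claim.

Let $I=\{z\in[0,1):H(z)\ge2z-1\}$. The function
$$Q\,[H(z)-2z+1]=(1-\alpha)(1-z)^2-\alpha(2z-1)$$
is decreasing, so $I$ is an interval containing $[0,z^*]$. On $I$,
$$H'=\frac{(1-\alpha)(H-2z+1)}{Q}\in[0,1],$$
because $H-2z+1\le1-z\le Q$.

Consider $\Delta(z)=\zeta(H(z))-z$ on $[0,1)$. A zero above $z^*$ has $N(p(z))>0$, and hence $p(z)<m$. So every zero lies in $I$. At a zero, $\zeta=z\ge H(z)$, and Lemma 2 gives $\Delta'<0$.

A continuously differentiable function on an interval with negative derivative at every zero has at most one zero. Thus $z^*$ is the only one, and $\zeta(0)=\Delta(0)>0$. This last inequality excludes a solution with $\zeta(\eta)\le0$, which would require $\eta=H(0)=0$. ∎

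**Proof of Theorem 3.** Fix $\underline c<c_-<c<c_+<\bar c$ and offer the following options.

| Option | $q$ | $y_1$ | $y_0$ |
|---|---|---|---|
| $S$ | $\alpha$ | $\delta$ | $\delta$ |
| $S'$ | $\alpha+\delta^2$ | $\delta(2-c_+)$ | $\delta(1-c_+)$ |
| $R'$ | $1-\delta^2$ | $\delta c_-$ | $\delta(1+c_-)+(1-\alpha)\tau$ |
| $R$ | $1$ | $\delta$ | $\delta+(1-\alpha)\tau$ |

The payoff differences for type $p$ are
$$S'-S=\delta(p-c_+)+\delta^2w,\qquad R'-R=\delta(c_--p)-\delta^2w,$$
$$R-S=(1-\alpha)[w+(1-p)\tau].$$

*Every history is on path.* Under any beliefs, $|w|\le s+\gamma$. For small $\delta$, types near $\bar c$ never choose $S$ and types near $\underline c$ never choose $R$. Thus $0<Q<1$ in every equilibrium, and Lemma 1 applies.

*Every equilibrium has $\eta\ge0$.* Since $\eta\ge-1$, (USD) bounds $A$ away from zero. For small $\delta$, both $u_1$ and $q$ therefore increase strictly down the table. Higher types choose weakly higher $u_1$, so $q$ is nondecreasing and $m\ge1/2$.

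*Every equilibrium is near the target.* Take equilibria with $\delta_j\to0$ and $\eta_j\to\eta$. By the payoff differences, their launch rules converge almost everywhere to (4) with raw cutoff $\max\{\zeta(\eta),0\}<1$. The limiting launch rate is positive, so $\eta=H(\max\{\zeta(\eta),0\})$. Lemma 3 gives $\eta=\eta^*$. By compactness, all equilibrium values of $\eta$ are uniformly close to $\eta^*$ for small $\delta$.

*The extra options are unused.* Let $\delta$ be small and $\eta$ close to $\eta^*$. Types above $(c+c_+)/2$ strictly prefer $R$ to $S'$, and the others strictly prefer $S$ to $S'$. Types below $(c_-+c)/2$ strictly prefer $S$ to $R'$, and the others strictly prefer $R$ to $R'$.

Only $S$ and $R$ are chosen, so $\eta$ solves the equation of Lemma 3 exactly and the rule is (4). The same comparisons at $\eta^*$ show that (4) is an equilibrium. Each type receives an extra $\delta$. ∎

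### E. Proof of Theorem 4

**Part 1.** Theorem 1 handles targets that need encouragement. For every other equilibrium, we find an unpaid constant rule or unpaid two-option contract with at least as much project surplus.

If $Q=0$ or $m\le\max\{p_0,c^{FB}\}$, never launching or always launching will do. Otherwise $0<Q<1$, $c^{FB}<\pi<m$ and $n\ge\mathbb E[p\mid p<\pi]$. Let $c_m$ be the cutoff whose upper tail has mean $m$.

- Suppose $c_m\le\pi$. Some $\alpha\in[0,1)$ gives rule (4) with cutoff $\pi$ the success rate $m$. This contract pays nothing, and its shelved projects have mean at most $n$. The launch rate $(p_0-n)/(m-n)$ decreases in $n$, so it launches at least $Q$.
- Suppose $c_m>\pi$. From $\mathbb E[(\mathbf 1\{p\ge c_m\}-q)(p-c_m)]\ge0$ we get $Q\le1-F(c_m)$, so cutoff $c_m$ yields at least as much surplus. Let $\pi_c$ be the break-even confidence under the beliefs generated by cutoff $c$. Then $\pi_c-c$ is continuous, positive at $c^{FB}$ and negative at $c_m$. A zero between them is an unpaid equilibrium cutoff with still more surplus.

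**Part 2.** By the preceding argument and Theorem 2, it suffices to consider constant rules and two-option contracts.

LVZ's Proposition 1 gives an unpaid equilibrium cutoff in $(c^{FB},\bar c)$, which beats never launching. For $m$ slightly above $1/2$, $\pi$ is near $c^{FB}$ and $c_m<\pi$. The unpaid contract $(\alpha,\pi)$ with success rate $m$ then shelves projects of negative mean value, so it beats always launching.

Consider the parameters $(\alpha,z)\in[0,1]^2$ with $\sigma(c)\ge0$ whose payoff is at least that of both these contracts. On this set $Q$ is bounded away from zero. The payoff is therefore continuous, the set is compact, and a maximizer exists. It beats both constant rules, so $m>\max\{1/2,c^{FB}\}$. Hence $\alpha<1$ and $\underline c<c\le\pi<m$.

**Part 3.** Suppose the optimum has $\alpha>0$, with raw cutoff $z_0$, belief $\eta_0<z_0$ and $\tau=\sigma(c)$. Put $e=(2c^{FB}-1)/b$, so that $0\le e<\eta_0$.

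Hold $\tau$ fixed and raise $\eta$. The inequality $B>\tau$ persists, so $\zeta$ remains defined. Also $\theta\le\pi<m$, so $d>0$. Thus $\zeta$ is increasing by (11), and $\zeta(1)<1$. Let $z_1$ be the first $\eta>\eta_0$ with $\zeta(\eta)=\eta$. Then $z_1>z_0$, and $z_1$ is an equilibrium cutoff with no override and failure payment $\tau$.

*Surplus rises along this path.* Put $Y=1-\zeta$. By (10), surplus is proportional to $(\eta-e)Y/(Y+\eta)$. Its derivative is positive exactly when
$$(Y+e)Y>\zeta'\eta(\eta-e).\tag{12}$$
Since $L\ge G$, we have $s\ge2g$, and (USD) gives $\beta\le2\kappa\eta/(1-b)\le s\eta$. Therefore
$$m-\theta\ge m-\pi=\frac{s(m-c^{FB})}{s+\beta}\ge\frac{m-c^{FB}}{1+\eta}.$$
Together with $\zeta\ge\eta$, this gives $Y\ge d\ge(\eta-e)/(1+\eta)$. It follows that $Y+e\ge\eta/2$. The left side of (12) is thus at least $\eta(\eta-e)/[2(1+\eta)]$, and Lemma 2 proves (12).

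*Pay per unit of surplus does not rise.* Let $m_z=(1+bz)/2$. The original contract pays $(1-\alpha)(1-z_0)(1-m_{z_0})\tau$. Always launching has nonpositive value, so its surplus is at most $(G+L)(1-\alpha)(1-z_0)(m_{z_0}-c^{FB})$. The ratio is therefore at least
$$\frac{\tau(1-m_z)}{(G+L)(m_z-c^{FB})}$$
evaluated at $z_0$. This expression is nonincreasing in $z$, and at $z_1$ it is exactly the ratio for the new contract.

The original payoff is positive, so the new contract is strictly better. This contradicts optimality.

**Part 4.** When $L=G$, project surplus as a share of first best is
$$4\eta Q=4(1-\alpha)z(1-z)=\frac{4\eta(1-z)}{1-z+\eta}.\tag{13}$$
Take $\eta=\sqrt2-1$. The raw cutoff $z$ corresponding to $\pi$ lies in $(1/2,(1+\eta)/2)$. In particular it exceeds $\eta$, the raw cutoff of $c_m$, so the unpaid contract $(\alpha,\pi)$ from Part 1 exists. Its share exceeds $4\eta(1-\eta)/(1+\eta)=12-8\sqrt2$.

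Let $\gamma\to\infty$ along optimal two-option contracts. By (13), the quantities $\eta$, $1-\alpha$ and $1-z$ stay away from zero, so $\beta\to\infty$. Expected pay is bounded, and hence so is
$$(1-c)\sigma(c)=\beta(m)(m-c)-s(c-c^{FB}).$$
Thus $m-c\to0$, that is, $z-(1+\eta)/2\to0$. The limiting share is at most
$$\max_{\eta\in[0,1]}\frac{4\eta(1-\eta)}{1+\eta}=12-8\sqrt2.$$

If $\alpha=0$, then $\eta=z$ and $m-c=b(1-z)/2$. Pay diverges uniformly for $z\in[\varepsilon,1-\varepsilon]$, and the share is at most $4\varepsilon$ elsewhere. The best share therefore tends to zero. ∎

### F. Proof of Theorem 5

Measure career payoffs relative to the prior. Let $\phi(p)=k(p-1/2)/p=(1-p)\beta(p)$ be the career gain from success when $p$ is public. It is strictly increasing.

**The case $c\le c^{FB}$.** Under (5), a truthful launcher has $u_1=g+\phi(p)$ and expects no change in reputation. Her value is
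$$V(p)=t_-(p)+\frac{s(p-c^{FB})}{1-p}=\int_c^p(g+\phi)\,do,$$
as both expressions vanish at $c$ and have the same derivative. Below $c$, set $V=u_1=0$. Condition (6) holds and $u_1$ is nondecreasing. Payments are nonnegative because $1/2\le c\le c^{FB}$. So this is an equilibrium.

Now take any mechanism that supports $c$, with public message $M$. Each option's payoff is still affine in $p$, so (6) holds, with $u_1$ the payoff in the good state. The expected career gain is zero by Bayes' rule, and the cutoff fixes the material payoff. Minimizing pay therefore means minimizing $\mathbb E[(1-p)V]$.

Messages after shelving are independent of ability, so $V\ge0$ on $[\underline c,c]$. Let $\mathbb E_+$ denote expectation conditional on a successful launch, an event of probability $P_+$. Given $p$ and success, $M$ is independent of ability. For almost every $p>c$, it follows that
$$u_1(p)\ge g+\mathbb E_+\big[\mathbb E_+[\phi\mid M]\;\big|\;p\big].$$
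By (6) and Fubini's theorem,
$$\mathbb E[(1-p)V]\ge\int_c^{\bar c}\frac{u_1(v)P_-(v)}{(1-v)^2}\,dv=P_+\,\mathbb E_+[Ju_1],\qquad J(p)=\frac1{2p}\Big(1-\frac{\underline c^2}{(1-p)^2}\Big).$$
The weight $J$ is nonnegative and strictly decreasing. Oppositely monotone functions have nonpositive covariance, so
$$\mathbb E_+\big[J\,\mathbb E_+[\phi\mid M]\big]=\mathbb E_+[J\phi]-\mathbb E_+\big[\operatorname{Cov}_+(J,\phi\mid M)\big]\ge\mathbb E_+[J\phi].$$
Mechanism (5) attains every bound. With no message the covariance is strictly negative, so LVZ's contract costs strictly more.

**The case $c>c^{FB}$.** Let $K=\beta(m)(m-c)$, so that $D(c)=K-s(c-c^{FB})\in(0,K)$. Apply the first case to material payoffs whose first-best cutoff is $c$. This gives
$$\int_c^{\bar c}\frac{\beta(v)P_-(v)}{1-v}\,dv<\frac{KP_-(c)}{1-c},\tag{14}$$
an inequality that does not involve material payoffs.

After a launch, publish the report with probability $\lambda=D(c)/K$, and in that event pay $\int_c^p\beta(v)/(1-v)\,dv$ after failure. Otherwise publish nothing and pay nothing.

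Truthful reporting is optimal for launchers in both events, and $u_1$ is positive and increasing. Type $c$ receives $s(c-c^{FB})-(1-\lambda)K=0$. Hence (6) holds and the cutoff is supported. The cost is $\lambda$ times the left side of (14), which is less than $D(c)P_-(c)/(1-c)=P_-(c)\sigma(c)$. ∎
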